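\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\tC}{\tilde{C}}
\newcommand{\Gm}{\Gamma_{\min}^{(n)}}

\begin{document}
\title{On the Pareto Exponent of Sequential Decoding of PAC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the computation of Fano and stack decoding of polarization-adjusted convolutional (PAC) codes over a binary memoryless symmetric channel $W$. Wrong paths are scored with their own past bits, and branch metrics are not assumed independent. Let $\beta>0$, $\gamma<1/2$ and $R<E_0(\beta,W)/\beta$. For large length $N$, we give a rate profile of rate $R$ and a bias with the following property. For almost every time-varying convolution, the probability of $L$ or more visits to wrong nodes in the whole block is at most $2^{-N^\gamma}L^{-\beta}$, and the frame error probability is exponentially small in $N$. The same holds for time-invariant convolutions when $R<E_0(\min\{\beta,1\},W)/\beta$. For a search that runs until it reaches the transmitted word, neither the rate $E_0(\beta,W)/\beta$ nor the limit $1/2$ on $\gamma$ can be raised. The main tool is an inequality showing that no partition of the polarized bits into intervals decreases the total $E_0$. We also show, on the erasure channel, that a profile below the polarized cutoff rate profile can have exponential mean computation.
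\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{equential} decoding gives polarization-adjusted convolutional (PAC) codes very low error rates at short lengths \cite{arikan2019}, at the price of a random amount of computation. For ordinary tree codes on a memoryless channel $W$, this randomness is well understood. The probability of more than $L$ computations for one branch decays as $L^{-\beta}$, and the best exponent at rate $R$ solves $R=E_0(\beta,W)/\beta$. See \cite{savage,jelinek,hashimoto} for upper bounds and \cite{jacobs,arikan1996} for lower bounds. Those upper bounds do not apply to PAC codes, whose tree code sees a channel with memory across the entire block.

Ar{\i}kan suggested, as a heuristic, that computation is low when the rate profile stays below the partial sums of the bit-channel cutoff rates \cite{arikan2019}. Under a condition of this type with slack $\epsilon$, Moradi \cite[Theorem~3]{moradi2020} gave the bound
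\begin{equation}\label{eq:old}
P(C_n\ge L)\le\left(\frac{4}{L(1-2^{-\epsilon/\beta})^2}\right)^{\beta},\qquad \beta>1,
\end{equation}
for the computation $C_n$ spent on the $n$th bit. Moradi and Mahdavifar \cite{mm} continued this line with a Pareto bound and code designs under polarized cutoff rate constraints. Lower bounds based on guessing were studied in \cite{mmqa,moradi2023}, and a queueing heuristic is offered in \cite{arikan2026}.

The bound \eqref{eq:old} has two limitations. First, it is derived in a genie-aided model, where wrong branches are scored with the correct past and branch metrics are treated as independent. Second, its rate condition at depth one forces $\epsilon\le I(W_N^{(1)})$. This capacity is exponentially small in the length $N$, so the constant in \eqref{eq:old} is exponentially large.

We analyze the actual decoder. Let $\tC$ count the visits to wrong nodes during the whole block. Our main result, Theorem~\ref{thm:main}, gives for every $\gamma<1/2$ and all large $N$ a profile and a bias for which
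\begin{equation}\label{eq:new}
P(\tC\ge L)\le 2^{-N^\gamma}L^{-\beta}\qquad\text{for all }L\ge1,
\end{equation}
with an exponentially small frame error probability. It holds for almost every time-varying convolution if $R<E_0(\beta,W)/\beta$. It holds for almost every time-invariant convolution if $R<E_0(\min\{\beta,1\},W)/\beta$. In both cases, every rate below capacity is covered by some $\beta>0$.

For a search continued until it finds the transmitted word, the rate $E_0(\beta,W)/\beta$ and the limit $1/2$ on $\gamma$ are optimal. For this search, then, polarization leaves the classical Pareto exponent unchanged, and its benefit is a vanishing constant. For time-invariant convolutions we attain the optimal rate only when $\beta\le1$.

The quantities that govern the computation are the functions $E_0$ of \emph{intervals} of polarized bits. Each interval imposes a constraint on the profile, and the difficulty is to meet all constraints without losing rate. We do this by proving that no partition into intervals decreases the total $E_0$. For dyadic intervals this follows from the inequality of Alsan and Telatar \cite{alsan}. An interval that crosses the boundary between two polarized blocks requires a new argument.

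Logarithms are to base $2$, and binary vectors are added over $\FF$. We write $\bu^l=(u_1,\dots,u_l)$ and $\bu_n^l=(u_n,\dots,u_l)$. An interval is a possibly empty set $J=(j,l]=\{j+1,\dots,l\}$ with $0\le j\le l\le N$, and $\bu_J$ is the corresponding subvector. The $k$th unit vector is $\mathbf 1_k$.

Sections~\ref{sec:prelim} and \ref{sec:metric} describe the codes and the decoder. Section~\ref{sec:design} gives the partition inequality and the rate profile. Sections~\ref{sec:upper} and \ref{sec:lower} contain the upper and lower bounds, and Section~\ref{sec:conclusion} lists what remains open. Proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Interval channels}
Let $W$ be a binary memoryless symmetric channel with $0<I(W)<1$, for example the binary-input Gaussian channel. Such a channel is equivalent to a mixture of binary symmetric channels \cite{ru}. In the $k$th use, a state $p_k\in[0,1/2]$ is drawn independently from a fixed law, and the receiver sees $y_k=(x_k+e_k,p_k)$, where $e_k$ is Bernoulli$(p_k)$.

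Let $N$ be a power of two and $\bG=\bG_N=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes\log N}$, so that $\bG^{-1}=\bG$. The channel input is $\mathbf x=\bu\bG$. With $\bw=\be\bG$, the output $\by$ is equivalent to the pair $(\bp,\bu+\bw)$. We put
\[
\pi(\ba^l)=P(\bw^l=\ba^l\mid\bp).
\]

Given $\rho>0$, we always write
\[
r=1+\rho,\qquad s=1/r,\qquad\text{so that }\rho s=1-s .
\]
For $J=(j,l]$ define
\begin{equation}\label{eq:Q}
\Phi_J(\bp)=\sum_{\ba^j}\Big[\sum_{\ba_J}\pi(\ba^l)^s\Big]^r,
\qquad
Q_\rho(J)=|J|-\frac1\rho\log\E\,\Phi_J(\bp).
\end{equation}
Then $\rho Q_\rho(J)$ is Gallager's function $E_0(\rho,\cdot)$ of the channel $\bu_J\to(\by,\bu^j)$ with $\bu$ uniform. In particular,
\[
Q_\rho(0,N]=\frac{NE_0(\rho,W)}{\rho},\qquad
Q_\rho(\{i\})=\frac{E_0(\rho,W_N^{(i)})}{\rho}\le I(W_N^{(i)}),
\]
where $W_N^{(i)}$ is the $i$th bit-channel. By concavity of $E_0$, the value $Q_\rho(J)$ is nonincreasing in $\rho$ \cite[Sec.~5.6]{gallager}. Since $a^s+b^s\le2^{1-s}(a+b)^s$, the value $Q_\rho(j,l]$ is nondecreasing in $l$, and hence nonnegative.

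Let $Z$ denote the Bhattacharyya parameter, and let $\cG_\gamma=\{i:Z(W_N^{(i)})\le2^{-N^\gamma}\}$. By \cite{at}, $|\cG_\gamma|/N$ tends to $I(W)$ for $0<\gamma<1/2$, and to $0$ for $\gamma>1/2$. Also, $\sum_iI(W_N^{(i)})=NI(W)$ and $I\ge E_0(1,\cdot)=1-\log(1+Z)$ \cite{arikan2009}. Therefore
\begin{equation}\label{eq:polar}
\sum_{i\notin\cG_\gamma}I(W_N^{(i)})=o(N)\qquad(0<\gamma<1/2).
\end{equation}

\subsection{PAC coding scheme}
A PAC code is given by a rate profile $\cA\subseteq(0,N]$ and an upper-triangular binary matrix $\bT$ with unit diagonal. The data $\bv_\cA$ is uniform, $\bv_{\cA^c}=\mathbf0$, and $\bu=\bv\bT$. We write $K(J)=|\cA\cap J|$ and $\bar K(J)=|J|-K(J)$. We use two ensembles.
\begin{itemize}
\item \emph{Time-invariant:} $T_{ij}=c_{j-i}$, where $c_0=1$ and $c_1,\dots,c_{N-1}$ are independent fair bits.
\item \emph{Time-varying:} all entries above the diagonal are independent fair bits. Time-varying convolutions for PAC codes were considered in \cite{yao}.
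\end{itemize}

The nodes at depth $l$ of the code tree are the possible values of $(\bv\bT)^l$. From now on $\bu$ is the transmitted path. For $n\in\cA$, the $n$th incorrect subtree consists of the nodes that first differ from $\bu$ at position $n$. At depth $l$, their differences from $\bu_n^l$ form the set
\[
\cS_l=\{(\bv\bT)_n^l:\ \bv\text{ is supported on }\cA\cap(n-1,N],\ v_n=1\}.
\]
For each such $\bv$, the vector $(\bv\bT)_{n+1}^l$ is uniform in both ensembles. In the time-invariant case this holds because $(\bv\bT)_{n+i}$ is $c_i$ plus a function of $c_1,\dots,c_{i-1}$. Hence
\begin{equation}\label{eq:member}
P(\bd\in\cS_l)\le2^{-\bar K(n-1,l]}\qquad\text{for every }\bd .
\end{equation}

\section{Metric and Computation}\label{sec:metric}
Let $b_1,\dots,b_N$ be real bias values and $B(J)=\sum_{i\in J}b_i$. We use the partial path metric of \cite{mmqa,moradi2020}, in which probabilities refer to a uniform input of the polar transform:
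\begin{equation}\label{eq:metric}
\Gamma(\ba^l)=\log\frac{P(\by\mid\ba^l)}{P(\by)}-B(0,l]
=l+\log\pi(\ba^l+\bu^l+\bw^l)-B(0,l].
\end{equation}
Taking $b_i=1$ on $\cA$ and $b_i=0$ elsewhere gives Massey's form of the Fano metric \cite{massey}.

The \emph{ordinary} decoder stops at the first leaf it reaches. The \emph{continued} decoder treats wrong leaves as dead ends and stops at $\bu$. We define $\tC$ as the number of visits to wrong nodes by the continued decoder. The ordinary run is an initial part of the continued run, so \emph{every upper bound on $\tC$ also holds for the ordinary decoder}. In particular, it applies to $C_n-1$ for every $n$, where $C_n$ is one plus the number of visits in the $n$th incorrect subtree. The frame error probability of the ordinary decoder is denoted by $P_e$.

For the Fano algorithm with threshold spacing $\Delta>0$, a visit is an accepted hypothesis of a node, after which the decoder looks forward from it. We use three standard properties \cite[Sec.~6.9]{gallager}.
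\begin{itemize}
\item[(F1)] At the first visit of a node $x$, the threshold becomes the multiple $t$ of $\Delta$ with $t\le\Gamma(x)<t+\Delta$. At each later visit of $x$, it is lower by $\Delta$ than at the preceding one.
\item[(F2)] The threshold at a visit is at least the threshold at the latest visit of the parent.
\item[(F3)] After a visit of $x$ at threshold $t$, the node $x$ is not visited again until the decoder has visited every descendant joined to $x$ by a path whose metrics are all at least $t$.
\end{itemize}

Let $\Gm=\min_{n-1\le m\le N}\Gamma(\bu^m)$. By (F3), a visit of $\bu^{n-1}$ at a threshold of at most $\Gm$ is its last visit. By (F1) and (F2), all visits to $\bu^{n-1}$ and its descendants therefore have thresholds above $\Gm-\Delta$. So if $x$ is $\bu^{n-1}$ or lies in the $n$th incorrect subtree, then
\begin{equation}\label{eq:visits}
\#\{\text{visits of }x\}\le\#\{\theta\in\{0,1,\dots\}:\ \Gamma(x)-\theta\Delta>\Gm-\Delta\}.
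\end{equation}

For the stack algorithm, a visit is a removal from the top of the stack. Each node is visited at most once, and the stack always contains a correct node. Thus a visited node of the $n$th incorrect subtree has metric at least $\Gm$, and \eqref{eq:visits} holds for any $\Delta>0$. Our upper bounds use only \eqref{eq:visits}, so they cover both algorithms.

Bounding the indicator of $z>0$ by $2^{sz}$ and summing over $\theta$ gives
\begin{equation}\label{eq:sum}
\tC\le c_\Delta\sum_{n\in\cA}\sum_{l=n}^N\sum_{m=n-1}^NX_{n,l,m},
\qquad
X_{n,l,m}=\sum_x2^{s(\Gamma(x)-\Gamma(\bu^m))}.
\end{equation}
Here $c_\Delta=2^{s\Delta}/(1-2^{-s\Delta})$, and $x$ runs over depth $l$ of the $n$th incorrect subtree. For $N\ge2$ there are at most $N^3$ triples $(n,l,m)$.

\section{Design Rule for the Rate Profile}\label{sec:design}
The later sections show that $K(J)$ should not be much larger than $Q_\rho(J)$ on any interval $J$. Here we show that all these constraints can be met at rate $E_0(\rho,W)/\rho$.

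Let $\varphi(p)=(p^s+(1-p)^s)^r$, so that $\Phi_{(0,N]}(\bp)=\prod_k\varphi(p_k)$. The first lemma says that added noise affects an interval no more than it affects the whole block.

\begin{lemma}\label{lem:mono}
As functions of one coordinate $p_k\in[0,1/2]$, $\Phi_J(\bp)$ is nondecreasing and $\Phi_J(\bp)/\varphi(p_k)$ is nonincreasing.
\end{lemma}

The second lemma will separate the two parts of an interval that crosses the middle of the block. For a linear code $\cC\subseteq\FF^M$, a function $f$ on $\FF^M$ and $\xi\in(0,1]^M$, put
\[
\|f\|_\cC=\Big[\sum_{\mathcal D\in\FF^M/\cC}\Big(\sum_{\sigma\in\mathcal D}|f(\sigma)|\Big)^r\Big]^{1/r},
\qquad \psi_\xi(\sigma)=\prod_k\xi_k^{\sigma_k}.
\]
The norms $\|f\|_1$ and $\|f\|_r$ are taken with respect to counting measure.

\begin{lemma}\label{lem:coset}
Suppose that $f>0$ and that $f(\sigma+\mathbf1_k)\le\xi_kf(\sigma)$ whenever $\sigma_k=0$. Then
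\[
\frac{\|f\|_\cC}{\|f\|_r}\le\frac{\|\psi_\xi\|_\cC}{\|\psi_\xi\|_r}.
\]
\end{lemma}

\begin{theorem}\label{thm:partition}
For every $\rho>0$ and every partition $\mathcal P$ of $(0,N]$ into intervals,
\[
\sum_{J\in\mathcal P}Q_\rho(J)\ge\frac{NE_0(\rho,W)}{\rho}.
\]
\end{theorem}

For $N=2$ this is the inequality $E_0(\rho,W^-)+E_0(\rho,W^+)\ge2E_0(\rho,W)$ of \cite{alsan}.

Now fix $\lambda\ge1$ and a set $\cG$ of allowed positions. The design rule starts from $\cA=\emptyset$ and scans $i=1,\dots,N$. It adds $i$ to $\cA$ if
\begin{equation}\label{eq:rule}
i\in\cG\quad\text{and}\quad\lambda K(j,i-1]\le Q_\rho(j,i]\ \text{ for all }0\le j<i .
\end{equation}

\begin{lemma}\label{lem:greedy}
The resulting profile satisfies $\lambda K(J)\le Q_\rho(J)+\lambda$ for every interval $J$, and
\[
\lambda|\cA|\ge\frac{NE_0(\rho,W)}{\rho}-\sum_{i\notin\cG}I(W_N^{(i)}).
\]
\end{lemma}

\section{Upper Bound on Distribution of Computation}\label{sec:upper}
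Expectations in this section are over the data, the channel and $\bT$, unless $\bT$ is said to be fixed. For $\lambda\ge1$ and $\rho>0$ define
\begin{equation}\label{eq:Lambda}
\Lambda(\lambda,\rho)=\max_J\,[\lambda K(J)-B(J)]+\max_J\,[B(J)-Q_\rho(J)].
\end{equation}
Both maxima are nonnegative, since $J$ may be empty.

Moments of order above one must account for the linear dependence among wrong paths. The next lemma does so at polynomial cost. Its proof reveals one column of $\bT$ at a time, in the spirit of the potential-function argument for linear codes in \cite{ghsz}.

\begin{lemma}\label{lem:mart}
Let $\rho>1$, $n\in\cA$ and $l\ge n$, and let $f\ge0$ be a fixed function of $\bd_n^l$. For $n\le j\le l$ put $f_j(\bd_n^j)=2^{-\bar K(j,l]}\sum_{\bd_{j+1}^l}f(\bd_n^l)$. In the time-varying ensemble,
\[
\E\Big[\Big(\sum_{\bd\in\cS_l}f(\bd)\Big)^\rho\Big]\le(c_\rho N)^\rho\max_{n\le j\le l}\ 2^{-\bar K(n-1,j]}\sum_{\bd_n^j}f_j(\bd_n^j)^\rho ,
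\]
where $c_\rho$ depends only on $\rho$.
\end{lemma}

The following lemma replaces the product of moment generating functions used in \cite{moradi2020}. It applies H\"older's inequality, as in the classical analyses \cite{savage,jelinek}, but to whole intervals.

\begin{lemma}\label{lem:X}
Let $J=(n-1,l]$ and $J'=(n-1,m]$.
\begin{itemize}
\item[(a)] For every $\rho>0$ and every $n$,
\[
\log\E\big[2^{\rho s(\Gamma(\bu^{n-1})-\Gamma(\bu^m))}\big]\le\rho s\,[B(J')-Q_\rho(J')].
\]
\item[(b)] For $0<\rho\le1$ and $n\in\cA$, in either ensemble,
\[
\tfrac1\rho\log\E[X_{n,l,m}^\rho]\le K(J)-sB(J)-(1-s)Q_\rho(J)+s[B(J')-Q_\rho(J')].
\]
\item[(c)] For $\rho>1$ and $n\in\cA$, in the time-varying ensemble,
\[
\tfrac1\rho\log\E[X_{n,l,m}^\rho]\le\Lambda(1,\rho)+\log(c_\rho N^2).
\]
\end{itemize}
\end{lemma}

To state the results for both ensembles together, let
\[
\rho(\beta)=\begin{cases}\beta&\text{in the time-varying ensemble},\\ \min\{\beta,1\}&\text{in the time-invariant ensemble}.\end{cases}
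\]
We first give a bound for any length, profile and bias.

\begin{theorem}\label{thm:moment}
Let $\beta>0$, $\rho=\rho(\beta)$ and $N\ge2$. For every $\cA$ and all bias values,
\[
\E[\tC^\beta]\le c\,N^{5\max\{\beta,1\}}\,2^{\rho\Lambda(\beta/\rho,\,\rho)},
\]
where $c$ depends only on $\beta$ and $\Delta$.
\end{theorem}

The design rule \eqref{eq:rule} keeps $\Lambda$ bounded for a suitable bias. Restricting the rule to well-polarized positions then turns the polynomial factor into a vanishing one.

\begin{theorem}\label{thm:main}
Fix one of the two ensembles, and either the stack algorithm or the Fano algorithm with any spacing $\Delta>0$. Let $\beta>0$, $0<\gamma<1/2$, and
\[
0<R<\frac{E_0(\rho(\beta),W)}{\beta}.
\]
There are constants $\lambda\ge1$ and $\kappa>0$ such that, for all large $N$, some profile $\cA$ of size $\lceil RN\rceil$ has the following property. With $b_i=\lambda$ on $\cA$ and $b_i=0$ elsewhere, all but a fraction $2^{-N^\gamma}$ of the matrices $\bT$ satisfy
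\[
P(\tC\ge L\mid\bT)\le\frac{\E[\tC^\beta\mid\bT]}{L^\beta}\le\frac{2^{-N^\gamma}}{L^\beta}\quad\text{for all }L\ge1,
\qquad\text{and}\qquad P_e\le2^{-\kappa N}.
\]
One can take $\lambda=1$ in the time-varying ensemble, and also in the time-invariant ensemble if $\beta<1$.
\end{theorem}

Correct nodes add little to the count. The stack algorithm visits each of them once. The Fano algorithm visits each of them $O(\log N)$ times on average, with an exponential tail, by \eqref{eq:visits} and the bound \eqref{eq:drop} in the proof.

\section{Lower Bound on Distribution of Computation}\label{sec:lower}
Call a decoder \emph{causal} if, for every $l$, its first visits at depth $l$ follow an order determined by the metrics at depths up to $l$. The Fano and stack algorithms with a fixed tie-breaking rule are causal, since work at greater depths only postpones their next visit at a depth up to $l$. Causality turns decoding into guessing, as observed in \cite{arikan1996} and used for PAC codes in \cite{mmqa,moradi2023}. We apply that argument to an arbitrary interval.

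\begin{theorem}\label{thm:converse}
For every $\cA\ne\emptyset$, every fixed $\bT$, every causal continued decoder and every $\beta>0$,
\[
\E[(1+\tC)^\beta]\ge(1+N)^{-\beta}\,2^{\beta\max_J[K(J)-Q_\beta(J)]},
\qquad
P(\tC\ge1)\ge\tfrac14\max_{n\in\cA}Z(W_N^{(n)})^2 .
\]
\end{theorem}

This has three consequences.
\begin{enumerate}
\item Suppose that $R>E_0(\beta,W)/\beta$. The same inequality holds for some $\beta_0<\beta$, so $J=(0,N]$ shows that $\E[\tC^{\beta_0}]$ is exponential in $N$. Hence no bound $P(\tC\ge L)\le2^{o(N)}L^{-\beta}$ can hold for all $L$.
\item For $\gamma'>1/2$ and large $N$, a profile of positive rate is not contained in $\cG_{\gamma'}$. Taking $1/2<\gamma'<\gamma$ shows that \eqref{eq:new} fails at $L=1$ for every $\gamma>1/2$.
\item With Massey's bias and $\rho(\beta)=\beta$, Theorems~\ref{thm:moment} and \ref{thm:converse} determine the ensemble moment of \emph{every} profile up to a polynomial factor:
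\begin{equation}\label{eq:exact}
\tfrac1\beta\log\E[(1+\tC)^\beta]=\max_J\,[K(J)-Q_\beta(J)]+O(\log N).
\end{equation}
\end{enumerate}
As $\beta\to0$, the maximum in \eqref{eq:exact} tends to the peak of the entropy lower bound used for list decoding in \cite{coskun}.

Theorem~\ref{thm:converse} concerns the continued decoder. On the erasure channel we can also treat the ordinary one, which may stop early at a wrong leaf.

\begin{theorem}\label{thm:bec}
Let $W$ be a binary erasure channel and let all $b_i\in[0,1]$. For every $\cA$, every fixed $\bT$ and every $\beta>0$, the total number $C$ of visits of the ordinary Fano decoder satisfies
\[
\log\E[C^\beta]\ge\beta\Big(\sum_{i\in\cA}b_i-\Delta-1\Big)-NE_0(\beta,W).
\]
\end{theorem}

For example, take erasure probability $1/2$, so that $E_0(1,W)<0.416$, and take the bias $b_i=E_0(1,W_N^{(i)})$ of \cite{moradi2020}. Choose $\cA\subseteq\cG_{1/4}$ with $K(0,l]=\lfloor0.9\,|\cG_{1/4}\cap(0,l]|\rfloor$ for all $l$. For large $N$ this profile satisfies
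\[
K(0,l]\le0.91\sum_{i\le l}E_0(1,W_N^{(i)})\qquad\text{for all }l .
\]
Yet $\sum_{i\in\cA}b_i=(0.45+o(1))N$, so $\E[C]\ge2^{0.03N}$ for every convolution. Staying below the polarized cutoff rate profile, even by a constant factor, therefore does not ensure polynomial mean computation.

\section{Conclusion}\label{sec:conclusion}
We proved a Pareto bound with a vanishing constant for Fano and stack decoding of long PAC codes on symmetric channels. For the continued search, the exponent is optimal in the time-varying ensemble, and in the time-invariant ensemble when $\beta\le1$.

It remains open whether time-invariant PAC codes reach the rate $E_0(\beta,W)/\beta$ for $\beta>1$. Our convolutions have constraint length up to $N$, and we have not given an efficient way to evaluate the numbers $Q_\rho(J)$ in \eqref{eq:rule}. Both points matter for the design of short codes.

\appendix

\subsection{Proof of Lemma \ref{lem:mono}}
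As a function of the law of $\be$, $\Phi_J$ is concave, because $(\sum_iz_i^s)^{1/s}$ is concave on nonnegative vectors. It is also invariant under translations of $\be$. For $p_k\le p_k'\le1/2$, the law with parameter $p_k'$ is a convex combination of the law with parameter $p_k$ and its translate by $\mathbf1_k$. This proves the first claim.

The same convex combination and the triangle inequality give the following fact.
\begin{itemize}
\item[($*$)] Let $\|\cdot\|$ be a translation-invariant norm on functions of a binary vector $\sigma$, and let $g$ not depend on $\sigma_k$. Then $\|t^{\sigma_k}g\|/(1+t)$ is nonincreasing in $t\in[0,1]$.
\end{itemize}
Now $\Phi_J^s$ is a translation-invariant norm of the function $P(\be\mid\bp)^s$. In the coordinates $\ba=\be\bG$, this norm takes $\ell^r$ over $\ba_{l+1}^N$, then $\ell^1$ over $\ba_J$, and then $\ell^r$ over $\ba^j$. After division by $\varphi(p_k)^s$, the $k$th factor of $P(\be\mid\bp)^s$ is $t^{e_k}/(1+t)$ with $t=(p_k/(1-p_k))^s$. So ($*$) proves the second claim. \hfill$\blacksquare$

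\subsection{Proof of Lemma \ref{lem:coset}}
For $t\in[0,1]$ let $h(t)=(1,t)/(1+t^r)^{1/r}$, and let $\bar h(t)$ be $h(t)$ with its entries exchanged. We first show that, for $a,b\ge0$,
\begin{equation}\label{eq:two}
\|ah(t)+b\bar h(t')\|_r\ \text{ is nondecreasing in each of }a,\ b,\ t,\ t'.
\end{equation}
This is clear for $a$ and $b$. Write $h(t)=(x,y)$ and $\bar h(t')=(x',y')$. Then $y\le x$, $x'\le y'$, $x^r+y^r=1$, and $y$ increases with $t$. The derivative of $(ax+bx')^r+(ay+by')^r$ with respect to $y$ is
\[
ra\Big[(ay+by')^{r-1}-\big(\tfrac yx(ax+bx')\big)^{r-1}\Big],
\]
which is nonnegative since $yx'/x\le y'$. The case of $t'$ is symmetric. Taking $a=b$ and $t=t'$ shows that $\|h(t)\|_1$ is nondecreasing too.

Fix $k$, and write $\sigma=(\sigma_k,\tau)$, where $\tau$ collects the other coordinates. Then
\[
(f(0,\tau),f(1,\tau))=m(\tau)h(t_\tau)\quad\text{with }t_\tau\le\xi_k,
\]
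where $m(\tau)$ is the $\ell^r$ norm of this pair. Replace every $t_\tau$ by $\xi_k$. This preserves $\|f\|_r$. It also preserves the hypothesis, because $m(\tau+\mathbf1_i)\le\xi_im(\tau)$ whenever $i\ne k$ and $\tau_i=0$. We claim that it does not decrease $\|f\|_\cC$.

If $\mathbf1_k\in\cC$, each coset sum consists of terms $m(\tau)\|h(t_\tau)\|_1$, and none of these decreases. Otherwise the cosets form pairs $\mathcal D$, $\mathcal D+\mathbf1_k$. The vector of the two coset sums is
\[
\sum_{\tau:(0,\tau)\in\mathcal D}m(\tau)h(t_\tau)+\sum_{\tau:(1,\tau)\in\mathcal D}m(\tau)\bar h(t_\tau).
\]
Let $a^*$ and $b^*$ be the sums of $m(\tau)$ over these two index sets. The first vector sum equals $ah(t)$ for some $t\le\xi_k$, and $a\le a^*$ by the triangle inequality. Likewise, the second equals $b\bar h(t')$ with $t'\le\xi_k$ and $b\le b^*$. By \eqref{eq:two}, the $\ell^r$ norm of the total is at most $\|a^*h(\xi_k)+b^*\bar h(\xi_k)\|_r$. This is its value after the replacement, which proves the claim.

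Each replacement keeps the product factors created by earlier ones. After treating $k=1,\dots,M$, the function is a multiple of $\psi_\xi$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:partition}}
By \eqref{eq:Q}, it suffices to prove
\begin{equation}\label{eq:prod}
\prod_{J\in\mathcal P}\E\,\Phi_J(\bp)\le\prod_{k=1}^N\E\,\varphi(p_k).
\end{equation}
We prove this by induction on $N$, for all independent $p_k\in[0,1/2]$ with possibly different laws. For $N=1$ it is an equality.

\emph{Reduction to fixed states.} The functions $\Phi_J$ are nonnegative and, by Lemma~\ref{lem:mono}, nondecreasing. Harris' inequality says that nondecreasing functions of independent variables are nonnegatively correlated \cite{epw}. Hence $\prod_J\E\Phi_J\le\E\prod_J\Phi_J$. (A similar reduction is used for varentropy in \cite{varentropy}.) It is therefore enough to prove \eqref{eq:prod} at length $N$ for deterministic $\bp$. By continuity we may assume that all $p_k>0$.

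\emph{One polarization step.} Let $M=N/2$, $\be=(\be',\be'')$ and $\sigma=\be'+\be''$. Then $\bw=(\sigma\bG_M,\be''\bG_M)$. For $k\le M$ abbreviate $p=p_k$, $q=p_{M+k}$, $\bar p=1-p$ and $\bar q=1-q$. The bits $\sigma_k$ are independent, with parameters $p_k^-=p\bar q+\bar pq$. Given $\sigma$, the bits $e_k''$ are independent. Up to a known flip, which does not affect $\Phi$, their parameters are $p_k^+(\sigma_k)$, where
\[
p_k^+(0)=\frac{pq}{pq+\bar p\bar q}\ \le\ p_k^+(1)=\frac{\min\{p\bar q,\bar pq\}}{p\bar q+\bar pq}\ \le\ \frac12 .
\]
So $\bp^+=\bp^+(\sigma)$ is a random state vector with independent entries. With length-$M$ functions on the right,
\begin{equation}\label{eq:halves}
\Phi_J(\bp)=\Phi_J(\bp^-)\ \text{ if }J\subseteq(0,M],\qquad
\Phi_J(\bp)=\E\,\Phi_{J-M}(\bp^+)\ \text{ if }J\subseteq(M,N].
\end{equation}

Define
\[
\zeta_k=\Big(\frac{p_k^-}{1-p_k^-}\Big)^s,\qquad
\xi_k=\zeta_k\Big(\frac{\varphi(p_k^+(1))}{\varphi(p_k^+(0))}\Big)^s=\frac{(p\bar q)^s+(\bar pq)^s}{(\bar p\bar q)^s+(pq)^s}.
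\]
Then $\zeta_k\le\xi_k$ since $\varphi$ is nondecreasing, and $\xi_k\le1$ since $(\bar p^s-p^s)(\bar q^s-q^s)\ge0$. The numerator and denominator of the last fraction have sum $(\varphi(p)\varphi(q))^s$, and their $r$th powers have sum $\E\varphi(p_k^+)$. Thus the nondecreasing function $\chi(t)=\|h(t)\|_1^r=(1+t)^r/(1+t^r)$ satisfies $\chi(\xi_k)=\varphi(p)\varphi(q)/\E\varphi(p_k^+)$ and $\chi(\zeta_k)=\varphi(p_k^-)$. It follows that
\begin{equation}\label{eq:nu}
\nu:=\prod_{k\le M}\frac{\chi(\xi_k)}{\chi(\zeta_k)}=\frac{\prod_{k\le N}\varphi(p_k)}{\prod_{k\le M}\varphi(p_k^-)\,\E\varphi(p_k^+)}\ge1 .
\end{equation}

\emph{The crossing interval.} We claim that, for $j<M<l$,
\begin{equation}\label{eq:cross}
\Phi_{(j,l]}(\bp)\le\nu\,\Phi_{(j,M]}(\bp^-)\,\E\,\Phi_{(0,l-M]}(\bp^+).
\end{equation}
Let $\cC=\{\sigma:(\sigma\bG_M)^j=\mathbf0\}$ and $f(\sigma)=[P(\sigma)\Phi_{(0,l-M]}(\bp^+(\sigma))]^s$. From the definitions,
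\[
\|f\|_\cC^r=\Phi_{(j,l]}(\bp),\qquad
\|f\|_r^r=\E\,\Phi_{(0,l-M]}(\bp^+),\qquad
\frac{\|\psi_\zeta\|_\cC^r}{\|\psi_\zeta\|_r^r}=\Phi_{(j,M]}(\bp^-).
\]
The second part of Lemma~\ref{lem:mono} gives $f(\sigma+\mathbf1_k)\le\xi_kf(\sigma)$ when $\sigma_k=0$. Apply Lemma~\ref{lem:coset}, and then ($*$) in each coordinate:
\[
\frac{\|f\|_\cC^r}{\|f\|_r^r}
\le\frac{\|\psi_\xi\|_\cC^r}{\|\psi_\xi\|_r^r}
=\frac{\|\psi_\xi\|_\cC^r}{\|\psi_\xi\|_1^r}\prod_k\chi(\xi_k)
\le\frac{\|\psi_\zeta\|_\cC^r}{\|\psi_\zeta\|_1^r}\prod_k\chi(\xi_k)
=\nu\,\frac{\|\psi_\zeta\|_\cC^r}{\|\psi_\zeta\|_r^r}.
\]
This is \eqref{eq:cross}.

At most one member of $\mathcal P$ crosses $M$. If there is one, split it using \eqref{eq:cross}; otherwise use $\nu\ge1$. Then \eqref{eq:halves} and the induction hypothesis for $\bp^-$ and $\bp^+$ give
\[
\prod_{J\in\mathcal P}\Phi_J(\bp)\le\nu\prod_{k\le M}\varphi(p_k^-)\,\E\varphi(p_k^+)=\prod_{k\le N}\varphi(p_k).
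\]
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:greedy}}
Let $J=(j,l]$. If $K(J)=0$, the first claim follows from $Q_\rho\ge0$. Otherwise let $i$ be the largest element of $\cA\cap J$. Then \eqref{eq:rule} gives $\lambda K(J)\le Q_\rho(j,i]+\lambda\le Q_\rho(J)+\lambda$.

For the second claim, assign to each $i$ a nonempty interval $J$ ending at $i$.
\begin{itemize}
\item If $i\in\cA$, take $J=\{i\}$. Then $\lambda K(J)\ge1\ge Q_\rho(J)$.
\item If $i\in\cG\setminus\cA$, take $J=(j,i]$ for a $j$ that violates \eqref{eq:rule}. Then $\lambda K(J)>Q_\rho(J)$.
\item If $i\notin\cG$, take $J=\{i\}$. Then $\lambda K(J)=0\ge Q_\rho(J)-I(W_N^{(i)})$.
\end{itemize}
Start at $N$, remove the interval assigned to it, and repeat from the largest remaining position. The removed intervals partition $(0,N]$. Add their inequalities and apply Theorem~\ref{thm:partition}. \hfill$\blacksquare$

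\subsection{Proof of Lemma \ref{lem:mart}}
Put $S_j=\sum_{\bd\in\cS_j}f_j(\bd)$ and $V_j=\sum_{\bd\in\cS_j}f_j(\bd)^\rho$. Let $\E_j$ denote expectation given the first $j$ columns of $\bT$, which determine $\cS_j$.

If $j+1\in\cA$, both extensions of each $\bd\in\cS_j$ lie in $\cS_{j+1}$, and $f_j(\bd)$ is the sum of their values. So $S_{j+1}=S_j$.

If $j+1\notin\cA$, then $f_j(\bd)$ is the average of the two values, and $\bd$ is extended by the single bit $\sum_{i=n}^jv_iT_{i,j+1}$. The vectors $\bv_n^j$ of different $\bd$ are distinct and nonzero. These bits are therefore uniform and pairwise independent, given the first $j$ columns. Hence
\[
\E_jS_{j+1}=S_j,\qquad|S_{j+1}-S_j|\le S_j,\qquad
\E_j(S_{j+1}-S_j)^2\le\sum_{\bd\in\cS_j}f_j(\bd)^2\le S_jV_j^{1/\rho}.
\]
Choose $c_\rho\ge1$ such that $(1+z)^\rho\le1+\rho z+c_\rho z^2$ for $|z|\le1$. In both cases we obtain
\[
\E_jS_{j+1}^\rho\le S_j^\rho+c_\rho S_j^{\rho-1}V_j^{1/\rho}.
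\]

Let $x_j=(\E S_j^\rho)^{1/\rho}$ and $y=\max_j(\E V_j)^{1/\rho}$. H\"older's inequality gives
\[
x_{j+1}^\rho\le x_j^\rho+c_\rho x_j^{\rho-1}y\le(x_j+c_\rho y)^\rho .
\]
Since $\cS_n$ has one element, $x_n\le y$. Thus $x_l\le c_\rho Ny$. Bounding $\E V_j$ by \eqref{eq:member} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:X}}
Let $\mu$ be the conditional law of $\bw_n^N$ given $\omega=(\bp,\bw^{n-1})$. We use the same letter for its marginals on initial segments. Put $H_m=\sum_{\ba_n^m}\mu(\ba_n^m)^s$, with $H_{n-1}=1$. By \eqref{eq:Q} and $1-\rho s=s$,
\begin{equation}\label{eq:H}
\E[\mu(\bw_n^m)^{-\rho s}\mid\omega]=H_m,\qquad\E H_m^r=\E\Phi_{J'}=2^{\rho(|J'|-Q_\rho(J'))}.
\end{equation}
By \eqref{eq:metric}, $\Gamma(\bu^m)-\Gamma(\bu^{n-1})=|J'|-B(J')+\log\mu(\bw_n^m)$. Part (a) follows from $\E H_m\le(\E H_m^r)^s$.

Similarly,
\[
X_{n,l,m}=2^{s(|J|-B(J))-s(|J'|-B(J'))}\,S\,\mu(\bw_n^m)^{-s},\qquad S=\sum_{\bd\in\cS_l}\mu(\bw_n^l+\bd)^s .
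\]
Suppose that $\E[S^\rho\mid\bp,\bw]\le Y^\rho$ for some function $Y$ of $\omega$ alone. By \eqref{eq:H} and H\"older's inequality,
\[
\E[S^\rho\mu(\bw_n^m)^{-\rho s}]\le\E[Y^\rho H_m]\le(\E Y^r)^{\rho s}(\E H_m^r)^s .
\]
Consequently,
\begin{equation}\label{eq:Y}
\tfrac1\rho\log\E X_{n,l,m}^\rho\le s[|J|-B(J)]+s\log\E Y^r+s[B(J')-Q_\rho(J')].
\end{equation}

For $\rho\le1$, Jensen's inequality and \eqref{eq:member} allow $Y=2^{-\bar K(J)}H_l$. Then $s\log\E Y^r=-\bar K(J)+(1-s)(|J|-Q_\rho(J))$, and \eqref{eq:Y} gives (b).

For $\rho>1$, put $U_j(\ba_n^j)=\sum_{\ba_{j+1}^l}\mu(\ba_n^l)^s$. Apply Lemma~\ref{lem:mart} to $f(\bd)=\mu(\bw_n^l+\bd)^s$. The shift by $\bw$ only permutes the terms on its right side, so we may take
\[
Y=c_\rho N\max_{n\le j\le l}Y_j,\qquad Y_j=2^{-k_1/\rho-k_2}\|U_j\|_\rho,
\]
where $k_1=\bar K(n-1,j]$ and $k_2=\bar K(j,l]$.

Write $\Lambda=\Lambda(1,\rho)$. Every interval satisfies $K-Q_\rho\le\Lambda$, so
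\[
\E\|U_j\|_1^r=\E\Phi_J\le2^{\rho(k_1+k_2+\Lambda)},\qquad
\E\|U_j\|_r^r=\E\Phi_{(j,l]}\le2^{\rho(k_2+\Lambda)}.
\]
With $\alpha=\rho^{-2}$ we have $1/\rho=\alpha+(1-\alpha)/r$, and therefore $\|U_j\|_\rho\le\|U_j\|_1^\alpha\|U_j\|_r^{1-\alpha}$. Another use of H\"older's inequality gives
\[
s\log\E Y_j^r\le-\frac{k_1}{\rho}-k_2+\rho s(\alpha k_1+k_2+\Lambda)=-s\bar K(J)+(1-s)\Lambda .
\]
There are at most $N$ values of $j$, so $s\log\E Y^r\le\log(c_\rho N^2)-s\bar K(J)+(1-s)\Lambda$. Insert this in \eqref{eq:Y} and use $[K(J)-B(J)]+[B(J')-Q_\rho(J')]\le\Lambda$. This proves (c). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:moment}}
Suppose first that $\rho=\beta\le1$. The bound in Lemma~\ref{lem:X}(b) equals
\[
[K(J)-B(J)]+(1-s)[B(J)-Q_\rho(J)]+s[B(J')-Q_\rho(J')]\le\Lambda(1,\rho).
\]
The claim follows from \eqref{eq:sum} and the subadditivity of $z^\rho$. If $\rho=\beta>1$, it follows from \eqref{eq:sum}, Lemma~\ref{lem:X}(c) and Minkowski's inequality.

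The remaining case is the time-invariant ensemble with $\beta>1$, where $\rho=1$ and $s=1/2$. Let $C_{n,l,\theta}$ count the nodes at depth $l$ of the $n$th incorrect subtree that satisfy the inequality in \eqref{eq:visits} for a given $\theta$. Then $\tC\le\sum_{n,l,\theta}C_{n,l,\theta}$, and
\[
C_{n,l,\theta}\le2^{K(J)},\qquad C_{n,l,\theta}\le2^{(1-\theta)\Delta/2}\sum_mX_{n,l,m}.
\]
By Lemma~\ref{lem:X}(b),
\[
\E C_{n,l,\theta}^\beta\le2^{(\beta-1)K(J)}\,\E C_{n,l,\theta}\le(N+1)\,2^{(1-\theta)\Delta/2}\,2^{\Lambda(\beta,1)}.
\]
Minkowski's inequality, applied as in \cite{moradi2020}, gives $\E\tC^\beta\le cN^{2\beta+1}2^{\Lambda(\beta,1)}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}
\emph{The profile.} By continuity, choose $\beta'>\beta$ with $R<E_0(\rho(\beta'),W)/\beta'$, taking $\beta'<1$ if $\beta<1$. Put $\rho=\rho(\beta')$ and $\lambda=\beta'/\rho$, and fix $\gamma<\gamma'<1/2$.

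By Lemma~\ref{lem:greedy} and \eqref{eq:polar}, the rule \eqref{eq:rule} with $\cG=\cG_{\gamma'}$ selects at least $NE_0(\rho,W)/\beta'-o(N)$ positions. Let $\cA$ consist of the smallest $\lceil RN\rceil$ of them. For some constant $\eta>0$ and all large $N$, at least $\eta N$ positions are discarded, and they all lie to the right of $\cA$. Since $B=\lambda K$,
\begin{equation}\label{eq:slack}
B(J)-Q_\rho(J)\le\lambda\ \text{ for all }J,\qquad
B(n-1,N]-Q_\rho(n-1,N]\le\lambda-\eta N\ \text{ for }n\in\cA .
\end{equation}
In particular $\Lambda(\lambda,\rho)\le\lambda$, and Theorem~\ref{thm:moment} gives $\E\tC^{\beta'}\le N^{O(1)}$.

\emph{The first wrong visit.} Let $D_n=\Gamma(\bu^{n-1})-\Gm$. Lemma~\ref{lem:X}(a), \eqref{eq:slack} and a union bound over $m$ give
\begin{equation}\label{eq:drop}
P(D_n\ge z)\le(N+1)2^{\rho s(\lambda-z)}.
\end{equation}
For $n\in\cA$, let $g_n=\mu(w_n+1)$, with $\mu$ as in the proof of Lemma~\ref{lem:X}. The wrong child of $\bu^{n-1}$ has metric $\Gamma(\bu^{n-1})+1-\lambda+\log g_n$. Moreover,
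\[
\E g_n=\E[2\mu(0)\mu(1)]\le\E\big[2\sqrt{\mu(0)\mu(1)}\big]=Z(W_N^{(n)})\le2^{-N^{\gamma'}}.
\]
If $\tC\ge1$, one of these wrong children is visited. By \eqref{eq:visits}, this requires $\log g_n+D_n>-\Delta$. Then either $\log g_n\ge-N^{\gamma'}/2$ or $D_n\ge N^{\gamma'}/2-\Delta$. Markov's inequality, \eqref{eq:drop} and a union bound over $n$ give $P(\tC\ge1)\le2^{-c'N^{\gamma'}}$ for a constant $c'>0$ and large $N$. By H\"older's inequality, for large $N$,
\begin{equation}\label{eq:avg}
\E\tC^\beta\le P(\tC\ge1)^{1-\beta/\beta'}\big(\E\tC^{\beta'}\big)^{\beta/\beta'}\le2^{-3N^\gamma}.
\end{equation}

\emph{The error probability.} Use the order $\rho_0=\min\{\rho,1\}$ and $s_0=1/(1+\rho_0)$ in the definitions of $X$ and $c_\Delta$. Since $Q_{\rho_0}\ge Q_\rho$, the bounds \eqref{eq:slack} also hold for $\rho_0$. An error requires a visit to a wrong leaf, and so implies $c_\Delta\sum_{n,m}X_{n,N,m}\ge1$. Lemma~\ref{lem:X}(b), $K\le B$ and \eqref{eq:slack} give
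\[
\E P_e\le c_\Delta^{\rho_0}\sum_{n,m}\E X_{n,N,m}^{\rho_0}
\le c_\Delta^{\rho_0}N(N+1)\,2^{\rho_0(\lambda-(1-s_0)\eta N)}\le2^{-2\kappa N}
\]
for some $\kappa>0$ and all large $N$.

Finally, apply Markov's inequality over $\bT$ to this bound and to \eqref{eq:avg}. The fraction of matrices with $\E[\tC^\beta\mid\bT]>2^{-N^\gamma}$ or $P_e>2^{-\kappa N}$ is at most $2^{-2N^\gamma}+2^{-\kappa N}$. This is at most $2^{-N^\gamma}$ for large $N$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:converse}}
Take $\rho=\beta$. Ar{\i}kan's inequality \cite{arikan1996} states the following. If $X$ has at most $M$ possible values given $Y$, the number $G$ of guesses needed to find $X$ from $Y$ satisfies
\[
\E G^\rho\ge(1+\ln M)^{-\rho}\,\E\Big[\Big(\sum_xP(x\mid Y)^s\Big)^r\Big].
\]

Fix $J=(j,l]$ and let $Y=(\bp,\bu^j,\bu^l+\bw^l)$. By \eqref{eq:metric}, $Y$ determines all metrics up to depth $l$. Given $\bu^j$, the vector $\bu_J$ is uniform on a coset of a fixed linear code $\cC$ of dimension $K(J)$, and it is independent of $(\bp,\bw)$. So $Y$ reveals $\bw^j$ and the coset of $\cC$ containing $\bw_J$. On this coset, the posterior of $\bw_J$ is proportional to $\pi(\bw^l)$.

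By causality, the order of first visits to the depth-$l$ descendants of $\bu^j$ is a function of $Y$. It finds $\bu_J$, and hence $\bw_J$, in at most $1+\tC$ guesses. Therefore
\[
(1+N)^\rho\,\E(1+\tC)^\rho\ge\E\sum_{\ba^j}\sum_{\mathcal D}\Big[\sum_{\ba_J\in\mathcal D}\pi(\ba^l)^s\Big]^r
\ge2^{-\rho\bar K(J)}\,\E\Phi_J=2^{\rho(K(J)-Q_\rho(J))}.
\]
Here $\mathcal D$ runs over the $2^{\bar K(J)}$ cosets of $\cC$, and the second inequality is the convexity of $z^r$.

For $J=\{n\}$ with $n\in\cA$, the first guess is wrong with probability at least
\[
\E\min\{\mu(0),\mu(1)\}\ge\E[\mu(0)\mu(1)]\ge\tfrac14Z(W_N^{(n)})^2 .
\]
A wrong first guess implies $\tC\ge1$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:bec}}
Given the erasure pattern, $\bw^l$ is uniform on a subspace of some dimension $\delta_l$. Here $\delta_l-\delta_{l-1}\in\{0,1\}$, and $\delta_N$ is the number of erasures. A node at depth $l$ has finite metric exactly when its difference from $\bu^l$ lies in this subspace. Its metric is then $\Gamma_l=l-\delta_l-B(0,l]$, and its ancestors also have finite metrics. Counting dimensions, the number of such nodes is at least
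\[
2^{K(0,l]+\delta_l-l}\ge2^{-\Gamma_l-a},\qquad a=\max_{0\le i\le N}\big(B(0,i]-K(0,i]\big)\ge0 .
\]

We claim that $C\ge2^{-\Gamma_N-a-\Delta-1}$. Let $\Gamma_*=\min_l\Gamma_l$, and let $l$ be the first depth with $\Gamma_l<\Gamma_*+\Delta$. If $l=0$, then $\Gamma_N>-\Delta$ and the claim is trivial.

Otherwise let $t$ be the multiple of $\Delta$ in $(\Gamma_*,\Gamma_*+\Delta]$, and note that $t\le\Gamma_0=0$. Every path to a leaf contains a node with metric below $t$. By (F1) and (F2), no leaf is reached until the root has been visited at threshold $t$ and again at $t-\Delta$. By (F3), all nodes of finite metric at depth $l-1$ have been visited by then. Since $b_l\le1$, we have $\Gamma_{l-1}\le\Gamma_l+1<\Gamma_N+\Delta+1$. This proves the claim.

Finally, because all $b_i\in[0,1]$,
\[
-\Gamma_N-a=\delta_N-N+\min_i\big(K(0,i]+B(i,N]\big)\ge\delta_N-N+\sum_{i\in\cA}b_i .
\]
The theorem follows from $\E\,2^{\beta(\delta_N-N)}=2^{-NE_0(\beta,W)}$. \hfill$\blacksquare$

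\end{document}
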